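\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.08in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sym}{\mathop{\mathbf{sym}}\nolimits}
\newcommand{\conv}{\mathop{\mathbf{conv}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Symmetry of Projections and Rounding of a Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong and Freund proved that a convex body $S\subset\R^n$ with Minkowski symmetry $\sym(S)$ has an ellipsoidal rounding with factor $\sqrt{n/\sym(S)}$. We show that the correct exponent of $\sym(S)$ in this bound is governed by the planar projections of $S$. Suppose that all of them have symmetry at least $2^{-1/q}$, which is automatic for $q=1$. Then $S$ has a rounding with factor
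\[
 24\sqrt{n\Big(1+\int_1^t u^{1-q}\,du\Big)}\,,\qquad t:=\min\Big\{\frac1{\sym(S)},\,n^{1/q}\Big\}\,.
\]
For fixed $q$ this is $O\big(\sqrt{n/\sym(S)^{2-q}}\big)$ if $q<2$, it is $O(\sqrt{n\ln n})$ if $q=2$, and it is $O(\sqrt n)$ if $q>2$. So John's bound for symmetric bodies survives, up to a constant, when the symmetry of planar projections stays above $1/\sqrt2$, even though $\sym(S)$ may then be polynomially small in $n$.

With no hypothesis on $S$, we also show that $\sym(S)$ can be replaced in the Xiong--Freund bound, up to a universal constant, by the least symmetry of a projection of dimension $\lceil1/\sym(S)\rceil$. For a convex hull of points, one randomized procedure attains both bounds to within a factor of $4$ without computing any symmetry value.

The displayed bound is tight up to a universal constant for every $n$, $q$ and $t$. In particular, the threshold $1/\sqrt2$ is exact.
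\end{abstract}

\section{Introduction}

Let $S\subset\R^n$, $n\ge2$, be a convex body, that is, a compact convex set with nonempty interior. A \emph{rounding} of $S$ with factor $\rho$ consists of a point $c$ and an origin-centered ellipsoid $E$ with
\[
 E\subseteq S-c\subseteq\rho E\,.
\]
By \citet{John1948}, the factor $n$ is always available, and the factor $\sqrt n$ is available for centrally symmetric bodies. The distance from central symmetry is measured by
\[
 \sym(S):=\max\{\alpha\ge0:\ -\alpha(S-x)\subseteq S-x\text{ for some }x\in S\}\,,
\]
and a maximizing $x$ is a \emph{Minkowski center}. This number lies in $[\frac1n,1]$, with the two ends attained exactly by simplices and by centrally symmetric bodies.

Settling a conjecture of \citet{BF}, \citet[Theorem~1.1]{XF} proved that every convex body has a rounding with factor
\begin{equation}\label{eq:XF}
 \sqrt{\frac n{\sym(S)}}\,.
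\end{equation}
\citet{BGG} independently obtained the same factor for two ellipsoids that need not share a center. As a function of $n$ and $\sym(S)$ alone, \eqref{eq:XF} is optimal to within $\sqrt{3/2}$ \citep[Theorem~5.1]{XF}. For a given body, however, it can be too large by a power of $n$. This raises the question of which bodies really pay the price $1/\sqrt{\sym(S)}$, and what the others pay.

We answer it in terms of low-dimensional projections. For an integer $k\ge1$ let
\[
 \sym_k(S):=\inf\big\{\sym(PS):\ P:\R^n\to\R^d\text{ linear and onto},\ 1\le d\le k\big\}\,.
\]
Then $\sym_k(S)\ge\max\{\frac1k,\sym(S)\}$, and $\sym_k(S)=\sym(S)$ for $k\ge n$. In particular $\sym_2(S)$ lies in $[\frac12,1]$ in every dimension. A classical theorem going back to \citet{BH} says that $\sym_2(S)=1$ only if $S$ is centrally symmetric. For $q\ge1$ and $t\ge1$ put
\[
 L_q(t):=1+\int_1^tu^{1-q}\,du\,.
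\]
Thus $L_1(t)=t$, whereas $L_q(t)=o(t)$ for every $q>1$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $S\subset\R^n$ be a convex body, and let $\alpha\in(0,1]$ and $q\ge1$ satisfy $\sym(S)\ge\alpha$ and $\sym_2(S)\ge2^{-1/q}$. Put $t:=\min\{1/\alpha,\,n^{1/q}\}$. Then $S$ has a rounding with factor
\begin{equation}\label{eq:main}
 \min\Big\{\sqrt{\frac n\alpha}\,,\ 24\sqrt{n\,L_q(t)}\Big\}\,.
\end{equation}
More generally, for any integer $k\ge2$ the hypothesis on $\sym_2(S)$ may be replaced by $\sym_k(S)\ge k^{-1/q}$, with $10k^{1/q}+4$ in place of $24$.
\end{theorem}

The first entry of \eqref{eq:main} is \eqref{eq:XF}, and the second is new. Every body satisfies the hypothesis with $q=1$, and there the two entries agree up to the constant. For fixed $q>1$ the second entry is
\[
 \begin{cases}
 O\big(\min\{\sqrt{n/\alpha^{2-q}},\ n^{1/q}\}\big)&\text{if }1<q<2\,,\\[2pt]
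 O\big(\sqrt{n(1+\ln t)}\big)&\text{if }q=2\,,\\[2pt]
 O(\sqrt n)&\text{if }q>2\,.
 \end{cases}
\]
For example, a body whose planar projections have symmetry at least $2^{-1/3}\approx0.794$ has a rounding with factor $(10\cdot2^{1/3}+4)\sqrt{2n}<24\sqrt n$. Such a body can have $\sym(S)=n^{-1/3}$, and then \eqref{eq:XF} gives $n^{2/3}$. At $q=2$ and $\alpha=n^{-1/2}$ the guarantee drops from $n^{3/4}$ to $O(\sqrt{n\ln n})$.

Theorem~\ref{thm:sharp} below gives the matching lower bound $\frac14\sqrt{nL_q(t)}$ for all values of the parameters. So, under the hypotheses on $\sym(S)$ and $\sym_2(S)$, the worst rounding factor is determined up to a universal constant. We have not tried to optimize this constant.

Theorem~\ref{thm:main} also describes the bodies for which \eqref{eq:XF} has the right order. Suppose that $\sym(S)\to0$ along a sequence of bodies whose best rounding factors stay above a fixed multiple of \eqref{eq:XF}. Then $\sym_k(S)\to\frac1k$ for each fixed $k\ge2$, since otherwise one $q>1$ would serve for a whole subsequence. Such bodies therefore have projections of each fixed dimension that are almost as asymmetric as a simplex.

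Our second result keeps the form of \eqref{eq:XF} and applies to every body.

\begin{theorem}\label{thm:local}
Let $S\subset\R^n$ be a convex body, and let $k\ge2$ be an integer with $k\ge1/\sym(S)$ or $k\ge4/\sym_k(S)^2$. Then $S$ has a rounding with factor
\[
 23\sqrt{\frac n{\sym_k(S)}}\,.
\]
\end{theorem}

In Section~\ref{sec:rounding} we start from the dual weights of the minimum-volume covering ellipsoid (MVCE) and choose a new center. This bounds the rounding factor by an extremal quantity involving nonnegative affine functions on $S$. In Section~\ref{sec:splitting} we prove an inequality for such functions that involves only $k$-dimensional projections and can be iterated without loss. Section~\ref{sec:proofs} combines the two to prove Theorems~\ref{thm:main} and~\ref{thm:local}, and Section~\ref{sec:sharp} contains the lower bound.

Several ingredients have earlier sources. Moving the center away from that of the MVCE is the key step in both \citet{XF} and \citet{BGG}, and the former also build their inner ellipsoid from second moments of dual weights. The numbers $1/\sym_k(S)$ are the core radii of $-S$ with respect to $S$ in the sense of \citet{BK}. Their comparison of core radii gives $\sym(S)\ge\frac kn\sym_k(S)$, which for fixed $k$ improves on $\frac1n$ only by a constant. The description of symmetry through sums of nonnegative affine functions appears in \citet{MK}. The plan of turning information in one fixed dimension into a power saving by submultiplicativity comes from the theory of type of normed spaces; see \citet{MP}. Our statement on nearly extremal bodies is analogous to the theorem of \citet{MW} on normed spaces far from Euclidean space. Lemma~\ref{lem:maxima}(b) is a discrete version of the representation of max-stable variables in \citet{dH}.

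\paragraph{Notation.}
For $Q\succ0$ let $E_Q:=\{x:x^\top Qx\le1\}$. We abbreviate $s_k:=1/\sym_k(S)$, so that $s_n=1/\sym(S)$. Let $\F$ be the cone of affine functions on $\R^n$ that are nonnegative on $S$. The symbols $\max f$ and $\min f$ refer to extrema over $S$. A \emph{subpartition} is a finite list of functions in $\F$, some possibly zero, whose sum is at most $1$ on $S$. For a probability measure $\mu$ on $S$ we write $\|g\|_\mu:=(\int g^2\,d\mu)^{1/2}$. The vector of all ones is $\mathbf 1$.

\section{Recentering the MVCE}\label{sec:rounding}

In this section we reduce the construction of a rounding to an estimate of
\begin{equation}\label{eq:omega}
 \omega(S):=\sup\Big\{\sum_{i=1}^{n+1}\frac{\max g_i}{\sqrt i}:\ g_1,\ldots,g_{n+1}\text{ is a subpartition}\Big\}\,.
\end{equation}
Taking $g_1$ with range $[0,1]$ on $S$ and $g_2=1-g_1$ shows that $\omega(S)\ge1+1/\sqrt2$, and so $\omega(S)^2\ge\frac52$.

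\begin{lemma}\label{lem:rounding}
Every convex body $S\subset\R^n$ has a rounding with factor $2\sqrt n\,\omega(S)$.
\end{lemma}

We use the MVCE only through its dual weights. By the equivalence theorem of \citet{KW}, applied to the $(n+1)$-dimensional space of affine functions, there is a finitely supported probability measure $\mu$ on $S$ such that
\begin{equation}\label{eq:design}
 |g(x)|\le B\,\|g\|_\mu\qquad\text{for all affine }g\text{ and all }x\in S
\end{equation}
holds with $B=\sqrt{n+1}$.

\subsection{Computing the rounding when $S$ is a convex hull of points}

Let $S=\conv\{a_1,\ldots,a_m\}$, and let $C\subset\R^{n+1}$ be the cone generated by the vectors $(1,a_j)$. Fix $\delta\in(0,1)$ and put
\[
 B:=\sqrt{2(n+1)}\,,\quad J:=72(n+1)\,,\quad
 N:=\Big\lceil64(n+1)\Big((n+1)\ln(1+16B)+\ln\frac1\delta\Big)\Big\rceil\,.
\]
First find a measure $\mu$ on the points $a_j$ that satisfies \eqref{eq:design} with this $B$. The algorithm of \citet{Kh} does so in a number of arithmetic operations polynomial in $m$ and $n$. Next, independently for $r=1,\ldots,N$, draw independent points $X^r_1,\ldots,X^r_J$ from $\mu$, and find an optimal solution $(\lambda_r,u_r)$ of the linear optimization problem
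\begin{equation}\label{eq:LP}
 \operatorname*{minimize}_{\lambda,\,u}\ \lambda\qquad\text{subject to}\quad
 (\lambda,u)-\frac1{\sqrt i}\,(1,X^r_i)\in C\,,\quad i=1,\ldots,J\,.
\end{equation}
Finally set $c:=\sum_ru_r/\sum_r\lambda_r$, $A:=\frac4N\sum_r\lambda_r$, and $Q^{-1}:=\int(x-c)(x-c)^\top d\mu(x)$.

\begin{lemma}\label{lem:algorithm}
With probability at least $1-\delta$, the point $c$ and the ellipsoid $(1+A^2)^{-1/2}E_Q$ form a rounding of $S$ with factor $8\sqrt n\,\omega(S)$.
\end{lemma}

The procedure uses no Minkowski center and does not depend on $\alpha$, $q$ or $k$. Our new bounds all come from estimates of $\omega(S)$, so it attains each of them to within a factor of $4$. We do not treat the computation for polytopes given by inequalities.

\subsection{Choice of the center}

The next lemma produces a center from a bound on subpartitions.

\begin{lemma}\label{lem:center}
Let $p:\F\to[0,\infty)$ satisfy $p(\lambda f)=\lambda p(f)$ for $\lambda\ge0$. Suppose that $\sum_jp(f_j)\le A$ for every subpartition $f_1,\ldots,f_{n+1}$. Then there is $c\in S$ with $p(f)\le Af(c)$ for all $f\in\F$.
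\end{lemma}

\begin{proof}
The sets $\{c\in S:p(f)\le Af(c)\}$ are compact and convex. By Helly's theorem it suffices to find a common point for any $n+1$ functions $f_1,\ldots,f_{n+1}\in\F$. If there is none, the compact convex set $\{(Af_j(c)-p(f_j))_j:c\in S\}$ is disjoint from $\R^{n+1}_+$. Strict separation gives multipliers $\lambda_j\ge0$ such that $F:=\sum_j\lambda_jf_j$ satisfies
\[
 A\max F<\sum_jp(\lambda_jf_j)\,.
\]
Here $\max F>0$, since otherwise every $\lambda_jf_j$ is zero and both sides vanish. The subpartition formed by the functions $\lambda_jf_j/\max F$ now contradicts the hypothesis.
\end{proof}

To apply this with $p=\|\cdot\|_\mu$, we compare that norm with a weighted maximum over sample points. For a finite or infinite sequence $\mathbf x=(x_1,x_2,\ldots)$ in $S$ and an affine function $g$, let
\[
 p_{\mathbf x}(g):=\sup_i\frac{|g(x_i)|}{\sqrt i}\,.
\]
The supremum is attained because $g$ is bounded on $S$.

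\begin{lemma}\label{lem:maxima}
\textup{(a)} For every $\mathbf x$ and every subpartition $f_1,\ldots,f_{n+1}$ we have $\sum_jp_{\mathbf x}(f_j)\le\omega(S)$.

\textup{(b)} Let $\mathbf X$ be an infinite sequence of independent points of $S$ with law $\mu$. Then $\mathbb E\,p_{\mathbf X}(g)\ge\frac23\|g\|_\mu$ for every affine $g$.
\end{lemma}

\begin{proof}
(a) For each $j$ choose an index at which $p_{\mathbf x}(f_j)$ is attained. Let $i_1<\cdots<i_r$ be the distinct indices chosen, so that $r\le n+1$ and $i_l\ge l$. Let $g_l$ be the sum of those $f_j$ for which $i_l$ was chosen. The $g_l$ form a subpartition, and
\[
 \sum_jp_{\mathbf x}(f_j)=\sum_{l=1}^r\frac{g_l(x_{i_l})}{\sqrt{i_l}}\le\sum_{l=1}^r\frac{\max g_l}{\sqrt l}\le\omega(S)\,.
\]

(b) We may assume $\|g\|_\mu=1$. At least $y-1$ positive integers are smaller than a given $y\ge0$. Hence $\sum_i\mathbb P\{g(X_1)^2/u^2>i\}\ge u^{-2}-1$ for $u>0$. By independence,
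\[
 \mathbb P\{p_{\mathbf X}(g)\le u\}=\prod_{i\ge1}\big(1-\mathbb P\{g(X_1)^2/u^2>i\}\big)\le\exp(1-u^{-2})\le u^2\,.
\]
Therefore $\mathbb E\,p_{\mathbf X}(g)\ge\int_0^1(1-u^2)\,du=\frac23$.
\end{proof}

\subsection{Outer and inner ellipsoids from second moments}

\begin{lemma}\label{lem:ellipsoids}
Let $\mu$ satisfy \eqref{eq:design}, and let $c\in S$ satisfy $\|f\|_\mu\le Af(c)$ for all $f\in\F$. Then $\Sigma:=\int(x-c)(x-c)^\top d\mu(x)$ is positive definite, and with $Q:=\Sigma^{-1}$,
\[
 (1+A^2)^{-1/2}E_Q\subseteq S-c\subseteq B\,E_Q\,.
\]
\end{lemma}

\begin{proof}
Fix $y\ne0$, and let $g(x):=y^\top(x-c)$ and $h:=\max g$. Then $\|g\|_\mu^2=y^\top\Sigma y$, which is positive by \eqref{eq:design}. The support functions of $S-c$ and of $E_Q$ at $y$ are $h$ and $\|g\|_\mu$. So the outer containment is the inequality $h\le B\|g\|_\mu$, which follows from \eqref{eq:design}.

For the inner containment, $f:=h-g$ belongs to $\F$ and has $f(c)=h$. Since $f\ge0$ on $S$ and $h\ge0$,
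\[
 \|g\|_\mu^2=\|f-h\|_\mu^2\le\|f\|_\mu^2+h^2\le(A^2+1)h^2\,.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:rounding} and~\ref{lem:algorithm}}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
Take $\mu$ satisfying \eqref{eq:design} with $B=\sqrt{n+1}$. By Lemma~\ref{lem:maxima}, every subpartition $f_1,\ldots,f_{n+1}$ satisfies
\[
 \sum_j\|f_j\|_\mu\le\tfrac32\,\mathbb E\sum_jp_{\mathbf X}(f_j)\le\tfrac32\,\omega(S)\,.
\]
Lemmas~\ref{lem:center} and~\ref{lem:ellipsoids} with $A=\frac32\omega(S)$ give a rounding whose squared factor is
\[
 (n+1)\big(1+\tfrac94\omega(S)^2\big)\le\tfrac32n\big(\tfrac25+\tfrac94\big)\omega(S)^2\le4n\,\omega(S)^2\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:algorithm}]
Write $p_r$ for the seminorm $p_{\mathbf x}$ of the $r$th sample. The dual cone of $C$ is $\F$. Hence $(\lambda,u)$ is feasible for \eqref{eq:LP} exactly when $\lambda>0$, $u/\lambda\in S$, and $p_r(f)\le\lambda f(u/\lambda)$ for all $f\in\F$. Lemmas~\ref{lem:center} and~\ref{lem:maxima}(a) therefore give $\lambda_r\le\omega(S)$. Consequently $c\in S$, $A\le4\omega(S)$, and the average $\bar p:=\frac1N\sum_rp_r$ satisfies $\bar p(f)\le\frac A4f(c)$ on $\F$.

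Let $g$ be affine with $\|g\|_\mu=1$. By \eqref{eq:design} and Lemma~\ref{lem:maxima}(b), we have $0\le p_r(g)\le B$ and $\mathbb E\,p_r(g)\ge\frac23-B/\sqrt J=\frac12$. Hoeffding's inequality gives
\[
 \mathbb P\{\bar p(g)<\tfrac38\}\le\exp\Big(-\frac N{64(n+1)}\Big)\,.
\]
The unit sphere of $\|\cdot\|_\mu$ has a $\frac1{8B}$-net with at most $(1+16B)^{n+1}$ points. With probability at least $1-\delta$, we have $\bar p\ge\frac38$ on this net. Since $\bar p$ is a seminorm bounded by $B\|\cdot\|_\mu$, it is then at least $\frac14$ on the whole sphere. In that event $\|f\|_\mu\le Af(c)$ on $\F$, and Lemma~\ref{lem:ellipsoids} gives the factor $B\sqrt{1+A^2}\le8\sqrt n\,\omega(S)$.
\end{proof}

\section{Subpartitions and the symmetry of projections}\label{sec:splitting}

The functions in \eqref{eq:omega} may depend on all $n$ coordinates. In this section we show that they are nevertheless controlled by $s_k$, for any single $k\ge2$.

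\begin{lemma}\label{lem:tree}
Let $k\ge2$, let $g_1,\ldots,g_m$ be a subpartition, and let $d_1,\ldots,d_m$ be nonnegative integers with $\sum_ik^{-d_i}\le1$. Then
\[
 \sum_{i=1}^ms_k^{-d_i}\max g_i\le2\,.
\]
\end{lemma}

We begin with functions that do factor through one $k$-dimensional projection.

\begin{lemma}\label{lem:projection}
If the gradients of $f_1,\ldots,f_m\in\F$ span a space of dimension at most $k$, then
\[
 \sum_j\max f_j\le(1+s_k)\max\sum_jf_j\,.
\]
\end{lemma}

\begin{proof}
The claim is clear if all $f_j$ are constant. Otherwise let the rows of $P$ be a basis of the span of the gradients. Then $f_j=\tilde f_j\circ P$, where $\tilde f_j$ is affine and nonnegative on $PS$. Let $z$ be a Minkowski center of $PS$, and let $\gamma:=\sym(PS)\ge1/s_k$. For $x\in PS$ the point $(1+\gamma)z-\gamma x$ lies in $PS$. Evaluating $\tilde f_j$ there gives $\tilde f_j(x)\le(1+1/\gamma)\tilde f_j(z)$. Now maximize over $x$ and sum over $j$.
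\end{proof}

Iterating this inequality as it stands would cost a factor $1+s_k$ at each step, even for a symmetric body. The cost falls to exactly $s_k$ if the size of $f\in\F$ is measured by
\[
 \Phi(f):=\max f+\min f\,.
\]
This is what makes the exponents in Theorem~\ref{thm:main} sharp.

\begin{lemma}\label{lem:split}
If $f=f_1+\cdots+f_l$ with $f_i\in\F$ and $l\le k$, then $\sum_i\Phi(f_i)\le s_k\Phi(f)$.
\end{lemma}

\begin{proof}
Consider the $l$ functions $f_i-\min f_i$ together with the function $\max f-f$. They belong to $\F$, their gradients span a space of dimension at most $k$, and their sum is the constant $\max f-\sum_i\min f_i$. Lemma~\ref{lem:projection} gives
\[
 \sum_i(\max f_i-\min f_i)+\max f-\min f\le(1+s_k)\Big(\max f-\sum_i\min f_i\Big)\,,
\]
which rearranges to
\[
 \sum_i\max f_i+s_k\sum_i\min f_i\le s_k\max f+\min f\,.
\]
All the minima are nonnegative and $s_k\ge1$. So the left side is at least $\sum_i\Phi(f_i)$, and the right side is at most $s_k\Phi(f)$.
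\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Since $\sum_ik^{-d_i}\le1$, Kraft's theorem \citep[Theorem~5.2.1]{CT} provides a rooted tree with leaves $1,\ldots,m$ in which every node has at most $k$ children and leaf $i$ has depth $d_i$. Give a node of depth $d$ the value $s_k^{-d}\Phi(f)$, where $f$ is the sum of the $g_i$ over the leaves of its subtree. By Lemma~\ref{lem:split}, the value of an internal node is at least the total value of its children. The value of the root is therefore at least the total value of the leaves:
\[
 \sum_is_k^{-d_i}\Phi(g_i)\le\Phi\Big(\sum_ig_i\Big)\le2\,.
\]
The lemma follows because $\max g_i\le\Phi(g_i)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:local}}\label{sec:proofs}

By Lemma~\ref{lem:rounding} it remains to bound $\omega(S)$. We need one elementary estimate whose constants do not depend on $q$.

\begin{lemma}\label{lem:calculus}
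Let $q\ge1$ and $t\ge1$, and put $L:=L_q(t)$ and $H:=\big(\sum_{1\le i\le t^q}i^{-q/2}\big)^{1/q}$. Then $H\le\frac52\sqrt L$ and $t^{2-q}\le L$.
\end{lemma}

\begin{proof}
Put $\beta:=1-q/2$. Then $L-1=\int_1^tu^{2\beta-1}du$ and $H^q\le1+K$, where
\[
 K:=\int_1^{t^q}x^{\beta-1}dx=q\int_1^tu^{q\beta-1}du\,.
\]
If $q\ge2$, then $q\beta\le2\beta$, so $K\le q(L-1)$. Hence $H\le(qL)^{1/q}\le e^{1/e}\sqrt L$. Also $t^{2-q}\le1\le L$.

If $q<2$, then $0<\beta\le\frac12$ and $t^{2-q}=1+2\beta(L-1)\le L$. We use $(x-1)^{2/q}\le x^{2/q}-1$ for $x\ge1$, and $\beta^{-\beta}\le e^{1/e}$, to get
\[
 K^{2/q}=\Big(\frac{t^{q\beta}-1}\beta\Big)^{2/q}\le\frac{t^{2\beta}-1}{\beta^{2/q}}=2\beta^{-2\beta/q}(L-1)\le5(L-1)\,.
\]
By the Cauchy--Schwarz inequality, $H\le1+K^{1/q}\le1+\sqrt{5(L-1)}\le\sqrt{6L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first entry of \eqref{eq:main} is supplied by \eqref{eq:XF}. For the second, assume $s_k\le k^{1/q}$. Let $L$ and $H$ be as in Lemma~\ref{lem:calculus}, and let $T:=\lfloor t^q\rfloor$, so that $1\le T\le n$. Fix a subpartition $g_1,\ldots,g_{n+1}$.

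For $i\le T$ choose $d_i:=\lceil q\log_k(H\sqrt i\,)\rceil\ge0$. Then
\[
 \sum_{i\le T}k^{-d_i}\le H^{-q}\sum_{i\le T}i^{-q/2}=1
 \qquad\text{and}\qquad
 s_k^{-d_i}\ge k^{-d_i/q}\ge\frac1{k^{1/q}H\sqrt i}\,.
\]
Lemmas~\ref{lem:tree} and~\ref{lem:calculus} give
\[
 \sum_{i\le T}\frac{\max g_i}{\sqrt i}\le2k^{1/q}H\le5k^{1/q}\sqrt L\,.
\]

Now consider the terms with $i>T$. If $t=n^{1/q}$, then $T=n$ and there is just one such term, which is at most $1$. Otherwise $t=1/\alpha\ge s_n$, and Lemma~\ref{lem:projection} in dimension $n$ gives
\[
 \sum_{i>T}\frac{\max g_i}{\sqrt i}\le\frac{1+t}{\sqrt{T+1}}\le2t^{1-q/2}\le2\sqrt L\,.
\]
In both cases $\omega(S)\le(5k^{1/q}+2)\sqrt L$. Lemma~\ref{lem:rounding} now yields the factor $(10k^{1/q}+4)\sqrt{nL}$, which is at most $24\sqrt{nL}$ when $k=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix a subpartition $g_1,\ldots,g_{n+1}$, and let $\sigma(u):=\sum_{i\le\min\{u,n+1\}}\max g_i$. We use the identities
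\[
 \sum_i\frac{\max g_i}{\sqrt i}=\int_1^\infty\frac{\sigma(u)}{2u^{3/2}}\,du
 \qquad\text{and}\qquad
 \int_0^\infty\frac{\min\{au,b\}}{2u^{3/2}}\,du=2\sqrt{ab}\quad(a,b>0)\,.
\]
Let $r\ge0$ be an integer. By Lemma~\ref{lem:tree} with all depths equal to $r$, the maxima of any group of at most $k^r$ of the $g_i$ add up to at most $2s_k^r$. For $u\ge k^r$, the indices $i\le u$ can be divided into at most $2u/k^r$ such groups. Hence
\[
 \sigma(u)\le\frac{4s_k^r}{k^r}\,u\quad\text{for }u\ge k^r\,,\qquad
 \sigma(u)\le2s_k^{r+1}\quad\text{for }u\le k^{r+1}\,.
\]
The interval $[k^r,k^{r+1}]$ therefore contributes at most $4\sqrt{2s_k}\,(s_k/\sqrt k)^r$ to the first integral.

If $k\ge4s_k^2$, these contributions add up to at most $8\sqrt{2s_k}$. If instead $k\ge s_n$, then Lemma~\ref{lem:projection} gives $\sigma(u)\le1+s_n\le2k$ for all $u$. So $\sigma(u)\le\min\{4s_ku/k,\,2k\}$ on $[k,\infty)$. This interval then contributes at most $4\sqrt{2s_k}$, and so does $[1,k]$.

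In both cases $\omega(S)\le8\sqrt{2s_k}$. Lemma~\ref{lem:rounding} completes the proof, since $16\sqrt2<23$.
\end{proof}

\section{Sharpness of the dependence on both symmetries}\label{sec:sharp}

In this section we show that Theorem~\ref{thm:main} has the right order for all parameter values. Fix $n\ge2$, $q\ge1$ and $t\in[1,n^{1/q}]$. Put $\varphi(0):=0$ and
\[
 \varphi(a):=\min\Big\{a,\ \frac{n^{1/q}}t\,a^{1-1/q}\Big\}\qquad\text{for }a>0\,,
\]
and consider the polytope
\[
 S_{n,q,t}:=\Big\{x\in\R^n_+:\ \sum_{i\in I}x_i\le\varphi(|I|)\ \text{ for all }I\subseteq\{1,\ldots,n\}\Big\}\,.
\]
For $q>1$ it is the intersection of $[0,1]^n$ with a ball of the weak $\ell_q$ norm.

\begin{theorem}\label{thm:sharp}
The body $S=S_{n,q,t}$ has $\sym(S)=1/t$, and $\sym_k(S)\ge k^{-1/q}$ for every $k\ge1$. If $c+E\subseteq S\subseteq c'+\rho E$ for points $c,c'$, an origin-centered ellipsoid $E$ and $\rho>0$, then
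\[
 \rho\ge\tfrac14\sqrt{n\,L_q(t)}\,.
\]
\end{theorem}

Given $\alpha$ and $q$, the choice $t=\min\{1/\alpha,n^{1/q}\}$ yields a body that satisfies the hypotheses of Theorem~\ref{thm:main}. So \eqref{eq:main} cannot be improved by more than a factor of $96$, even if the two ellipsoids may have different centers. The choice $q=2$, $t=\sqrt n$ gives $\sym_2(S)\ge1/\sqrt2$ and $\rho\ge\frac14\sqrt{n(1+\frac12\ln n)}$. Hence the order $\sqrt n$ already fails at the threshold itself. The same bodies show that the number $4$ in Theorem~\ref{thm:local} cannot be replaced by $1$.

We record some properties that follow directly from the definition. The function $\varphi$ is concave and nondecreasing, with $\varphi(1)=1$, $\varphi(n)=n/t$, and $\varphi(a)\ge a/t$ for $a\le n$. The ratio $\varphi(a)/a^{1-1/q}$ is nondecreasing. Consequently $[0,1/t]^n\subseteq S\subseteq[0,1]^n$, and $S$ contains the standard unit vectors. Finally, $0\le y\le x\in S$ implies $y\in S$.

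\subsection{Symmetry of $S_{n,q,t}$ and of its projections}

\begin{lemma}\label{lem:family}
The body $S=S_{n,q,t}$ has $\sym(S)=1/t$, and $\sym_k(S)\ge k^{-1/q}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
We use the following observation twice. If a convex body $K$ satisfies $y-K\subseteq\tau K$ for some point $y$ and some $\tau>0$, then $\sym(K)\ge1/\tau$. Indeed, $z:=y/(1+\tau)$ lies in $K$, and $-(K-z)\subseteq\tau(K-z)$.

Since $\mathbf 1-S\subseteq[0,1]^n\subseteq tS$, we get $\sym(S)\ge1/t$. On the other hand, the functions $tx_i/n$ for $i=1,\ldots,n$ and the function $1-\frac tn\sum_ix_i$ form a subpartition whose maxima add up to $1+t$. Lemma~\ref{lem:projection} gives $s_n\ge t$. Thus $\sym(S)=1/t$.

Next let $\tau:=k^{1/q}$, let $x^0,\ldots,x^k\in S$, and let $u$ be their coordinatewise maximum. We claim that $u-x^l\in\tau S$ for every $l$. It suffices to treat $l=0$. We have $0\le u-x^0\le w$, where $w$ is the coordinatewise maximum of $x^1,\ldots,x^k$. Divide a set $I$ of size $a\ge1$ into $k$ parts, of sizes $a_1,\ldots,a_k$, so that $w_i=x^j_i$ on the $j$th part. Then
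\[
 \sum_{i\in I}w_i\le\sum_j\varphi(a_j)\le\varphi(a)\sum_{j:\,a_j>0}\Big(\frac{a_j}a\Big)^{1-1/q}\le\tau\varphi(a)\,,
\]
where the last step is H\"older's inequality. So $w\in\tau S$, and the claim follows.

Now let $P:\R^n\to\R^d$ be linear and onto, with $d\le k$. By the claim, any $k+1$ of the compact convex sets $Px+\tau PS$, $x\in S$, have a common point. By Helly's theorem all of them contain a common point $y$. Then $y-PS\subseteq\tau PS$, and so $\sym(PS)\ge1/\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The statements on symmetry are Lemma~\ref{lem:family}. Write $E=E_Q$. From $c+E\subseteq\R^n_+$ we get $c_i\ge\sqrt{(Q^{-1})_{ii}}>0$, and hence $Q_{ii}\ge1/(Q^{-1})_{ii}\ge c_i^{-2}$. Also $\sum_ic_i\le\varphi(n)=n/t$. By convexity,
\[
 \operatorname{tr}Q\ge\sum_ic_i^{-2}\ge nt^2\,.
\]

Define $v\in\R^n$ by $v_j:=\varphi(j)-\varphi(j-1)$. Its coordinates are nonnegative and nonincreasing, so $v\in S$. Let $v'$ be obtained from $v$ by permuting coordinates and changing signs. The positive and negative parts of $v'$ lie in $S$, so $v'\in S-S\subseteq2\rho E$. Averaging $(v')^\top Qv'\le4\rho^2$ over all permutations and signs gives
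\begin{equation}\label{eq:lower}
 4\rho^2\ge\frac{\operatorname{tr}Q}n\,\|v\|_2^2\ge t^2\|v\|_2^2\,.
\end{equation}

Hardy's inequality \citep[Theorem~326]{HLP} states that $\sum_j\big(\frac1j\sum_{i\le j}v_i\big)^2\le4\|v\|_2^2$. Since $t\varphi(j)/j=\min\{t,(n/j)^{1/q}\}$, we obtain
\[
 4t^2\|v\|_2^2\ge\sum_{j=1}^n\min\{t,(n/j)^{1/q}\}^2
 =n+\int_1^t2u\,\lfloor nu^{-q}\rfloor\,du\ge n\,L_q(t)\,.
\]
The last step uses $nu^{-q}\ge1$ on $[1,t]$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Together with \eqref{eq:lower} this gives $16\rho^2\ge nL_q(t)$.
\end{proof}

\end{document}
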